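# Threshold Policies Minimize the Age of Changed Information Plus Update Cost for Correlated Two-State and Symmetric Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age of changed information (AoCI) drops only when the destination receives an update whose content differs from that of the previous one. A threshold policy is known to minimize the average AoCI plus update cost when the source is independent and uniform from slot to slot. In this paper, we remove the independence assumption. The channel is a memoryless erasure channel with feedback, updates have a positive cost, and the source is observed only through delivered updates. For every two-state Markov source with transition probabilities in $(0,1)$, we prove that it is optimal to update exactly when the AoCI reaches a threshold determined by the age of information (AoI) and the last delivered content. The result holds for both signs of the correlation, and more generally for every finite source whose transition matrix is positive and of the form $\rho I+(1-\rho)\mathbf 1\mu$. We express the largest threshold in closed form in terms of the optimal average cost. For nonnegative correlation, we do the same for every threshold, up to an explicit error independent of the update cost. Finally, we show that a single threshold can be worse than the optimal policy by an unbounded factor.

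## I. Introduction

Monitoring applications in the Internet of Things need recent knowledge of a physical process, while every transmission consumes the sensor's energy. The age of information (AoI) [1] measures how recent that knowledge is, regardless of what the updates say. Metrics that also account for content include the age of synchronization [2] and the age of incorrect information [3]. Lin, Wang, Xu, Sun and Chen [4] introduced the *age of changed information* (AoCI), which the destination can compute from the packets it receives.

In [4], the source is a symmetric two-state Markov chain that changes state with probability $p_c$, and the objective is the average AoCI plus a weighted update cost. The main result there treats $p_c=1/2$, where the source has no memory: a threshold policy is optimal, and its threshold has a closed form. The journal version [5], which caps both ages, extends this result to independent uniform sources on any finite alphabet. For sources with memory, [5, Theorem 1] shows that updating is optimal above an explicit level of the AoCI, provided that the return probabilities satisfy a condition involving the value iterates. As its authors point out, this is not a threshold structure, because nothing is asserted below that level. To our knowledge, the threshold structure has not been established for the model of [4] with $p_c\ne1/2$.

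The problem is also related to classical inspection models. Barlow, Hunter and Proschan [6] showed that optimal checking intervals decrease when a permanent failure has a log-concave density. Ross [7] used concavity in the belief to describe inspection regions, and we use that idea as well. Our setting differs in that a change can reverse before it is seen, an inspection can be erased, and the running cost grows with time. For the age of incorrect information, Zanni, Assaad and Soleymani [8] recently used the same kind of reduction of the belief to the last delivered content and its age.

In this paper, we prove the threshold structure in the model of [4] for every $p_c\in(0,1)$, every positive success probability and every positive update cost. The proof also covers asymmetric two-state sources and symmetric sources on larger alphabets, with positive transition probabilities. Its main step shows that, at the beliefs where the decision can switch, a delivered update shortens the expected time until a change is detected. We then derive explicit expressions for the thresholds in terms of the optimal average cost. That cost is the root of a piecewise linear equation; we do not obtain a closed form for it.

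Section II describes the model. Section III reduces the problem to one cycle of the AoCI and states the main results. Section IV compares the optimal policy with single-threshold policies, and Section V concludes. The proofs are in the Appendix.

## II. System Overview

### A. System Model

Time is slotted. In slot $t$, the sensor either stays idle ($a_t=0$) or sends a fresh sample ($a_t=1$) at cost $C_u$. A transmission takes one slot and succeeds with probability $p_s\in(0,1]$, independently of everything else. We write $p_f=1-p_s$. Feedback is immediate and error-free.

The source is a Markov chain on $\{1,\dots,N\}$, $N\ge2$, with transition matrix
$$P=\rho I+(1-\rho)\mathbf 1\mu,\tag{1}$$
where $\mu$ is a probability row vector. We assume throughout that all entries of $P$ are positive, which implies $-1<\rho<1$.

Every two-state chain with positive transition probabilities has this form, with $\rho=1-P_{12}-P_{21}$. So does every symmetric source, by which we mean a chain whose off-diagonal entries are all equal. The model of [4] has $\mu=(1/2,1/2)$ and $\rho=1-2p_c$. The threshold theorems of [4], [5] concern $\rho=0$ and uniform $\mu$.

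### B. Freshness Metric

At the start of slot $t$, let $Y_t$ be the last delivered content, $\delta_t$ the AoI and $\Delta_t$ the AoCI. The AoI becomes one after any delivery and otherwise grows by one. The AoCI follows
$$\Delta_{t+1}=\begin{cases}1,&\text{if a content other than }Y_t\text{ is delivered in slot }t,\\ \Delta_t+1,&\text{otherwise.}\end{cases}\tag{2}$$
As in [4], neither age is capped.

### C. Problem Formulation

Let $\omega$ be the weight of the update cost. Assume $c=\omega C_u>0$, and put $\kappa=c/p_s$. The problem is
$$\min_\pi\ \limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E[\Delta_t+ca_t].\tag{3}$$
A policy $\pi$ may be randomized and may use all past actions, acknowledgements and delivered contents. As in [4], it uses neither the current source state nor the contents of lost packets.

## III. Updating Policy Design

### A. MDP Characterization

Fix the last delivered content $i$, and define
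$$\alpha=\mu_i,\qquad\beta=1-\alpha,\qquad p=(1-\rho)\beta,\qquad q=(1-\rho)\alpha.$$
We omit the index $i$ when it is fixed. The indicator that the source differs from $i$ is a Markov chain. It moves from 0 to 1 with probability $p\in(0,1)$ and from 1 to 0 with probability $q\in(0,1)$.

The *belief* $x$ is the probability that this indicator equals 1. In one slot it moves to
$$Tx=p+\rho x=\beta+\rho(x-\beta).$$
At AoI $\delta$, the belief is $x_\delta=T^\delta0=\beta(1-\rho^\delta)$, and the return probability is $r_\delta=1-x_\delta$.

Problem (3) is therefore the following Markov decision process (MDP).

- **States:** the triples $(i,\Delta,\delta)$.
- **Actions:** $a\in\{0,1\}$.
- **Transition probability:** the next state is $(i,\Delta+1,\delta+1)$ with probability $1-ap_s$, and $(i,\Delta+1,1)$ with probability $ap_sr_\delta$. For $j\neq i$, it is $(j,1,1)$ with probability $ap_sx_\delta\mu_j/\beta$.
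- **Cost:** $\Delta+ca$.

We solve this MDP one cycle at a time. Start with belief $x\in[0,1]$ in slot 0, and let $\tau\ge1$ be the first slot in which a content other than $i$ is delivered. For a real offset $s$, define
$$U(s,x)=\inf\ \mathbb E\sum_{k=1}^{\tau}(s+k+ca_k),\qquad W(s)=U(s,0),\tag{4}$$
where the infimum is over all decision rules. Define also
$$g(s,x)=U(s,x)-(1-x)W(s),\qquad R(s)=\{x\in[0,1]:g(s,x)\ge\kappa\}.\tag{5}$$
Conditioning on the first slot gives the Bellman equation
$$\begin{aligned}U(s,x)&=s+1+\min\big\{U(s+1,Tx),\ c+p_fU(s+1,Tx)+p_s(1-Tx)W(s+1)\big\}\\&=s+1+U(s+1,Tx)-p_s\big(g(s+1,Tx)-\kappa\big)^+.\end{aligned}\tag{6}$$
Thus $R(s)$ is the set of beliefs at which updating is optimal at offset $s$. A standard verification argument (cf. [9]) connects the cycle problem to (3).

**Lemma 1.** *The equation*
$$\sum_{i=1}^N\mu_i(1-\mu_i)W_i(-\theta)=0\tag{7}$$
*has a unique root $\theta$, which is the optimal value of (3) for every initial state. The policy $\pi^*$ that updates in state $(i,\Delta,\delta)$ exactly when $x_\delta\in R_i(\Delta-\theta)$ is optimal.*

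*Proof:* See Appendix A.

### B. Structural Analysis and Optimal Policy

When $\rho=0$, we have $g(s,x)=xW(s)$, so the monotonicity of $W$ gives a threshold. This is the argument of [4]. When $\rho\ne0$, the function $g$ is a difference of two increasing functions of $s$, and their rates of growth must be compared. We first describe how $g$ depends on the belief.

**Lemma 2.** *For every real $s$ and every $0\le x\le\max\{\beta,1/2\}$,*
$$g(s,x)\le xU(s,1)+(1-x)\kappa.\tag{8}$$
*Consequently, if such an $x$ belongs to $R(s)$, then $[x,1]\subseteq R(s)$.*

*Proof:* See Appendix B.

The next theorem is our main result.

**Theorem 3.** *Let the source have a positive transition matrix of the form (1), and let $p_s\in(0,1]$ and $c>0$. Then there are real numbers $\Omega_i(\delta)$ such that the optimal policy of Lemma 1 is*
$$\pi^*(i,\Delta,\delta)=\begin{cases}1,&\Delta\ge\Omega_i(\delta),\\0,&\Delta<\Omega_i(\delta).\end{cases}\tag{9}$$
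*They are given by $\Omega_i(\delta)=\theta+\min\{s:x_\delta\in R_i(s)\}$ and have the following properties.*

1. *If $\rho\ge0$, then $\Omega_i(\delta)$ is nonincreasing in $\delta$.*
2. *If $\rho<0$, then $\Omega_i(2)\ge\Omega_i(4)\ge\cdots$, and $\Omega_i(\delta)\le\Omega_i(\delta')$ whenever $\delta$ is odd and $\delta'$ is even.*
3. *If $\mu$ is uniform, then $\Omega_i(\delta)$ does not depend on $i$.*

*Proof:* See Appendix C.

In particular, the switching structure of [4] holds at each AoI for every $p_c\in(0,1)$. If $\rho\ge0$, a sensor that starts transmitting continues until a packet is delivered.

We next locate the thresholds. For $\rho\ge0$, put
$$B_\delta=\frac{p_s\,p\,\rho^\delta}{1-p_f\rho},\qquad\lambda_\delta=x_\delta-\delta B_\delta.\tag{10}$$

**Theorem 4.** *Under the assumptions of Theorem 3, let $\delta_0=1$ if $\rho\ge0$, and $\delta_0=2$ if $\rho<0$. The largest threshold for content $i$ is*
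$$\Omega_i(\delta_0)=\theta+\frac{c\,\rho^{\delta_0}}{1-\rho^{\delta_0}}-\frac1{p_s}-\frac{\alpha(1-\rho p_f)}{p\,p_s}.\tag{11}$$
*If $\rho\ge0$, then for every $\delta\ge1$ we have $\lambda_\delta>0$ and*
$$\left|\Omega_i(\delta)-\theta-\frac{cB_\delta}{p_s\lambda_\delta}\right|\le\frac{\delta+p_f/p_s}{\lambda_\delta}.\tag{12}$$

*Proof:* See Appendix D.

The right side of (12) does not depend on $c$. In the case solved in [4], all thresholds coincide and (11) reduces to $\theta-2/p_s$.

Formula (11) also allows exact computation without capping the ages. At offsets of at least $\Omega_i(\delta_0)-\theta$, which is explicit, the sensor updates at every AoI. Hence $W_i(s)$ follows from finitely many steps of (6), starting from the cost of always updating. On any bounded interval, the left side of (7) is then a minimum of finitely many decreasing affine functions. Newton's method, in the form used by Dinkelbach [10], therefore reaches $\theta$ in finitely many steps.

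## IV. Comparison with Single-Threshold Policies

The policies of [4] update when $\Delta\ge\Omega$, for one number $\Omega$. They include the zero-wait policy, which updates in every slot. For a source with memory, the dependence on the AoI in (9) cannot be dropped.

**Proposition 5.** *Consider the symmetric two-state source with $p_c=1/n$, $p_s=1$ and $c=n^2$, where $n\ge2$ is an integer. Every single-threshold policy has average cost at least $\sqrt n\,\theta/4$.*

*Proof:* See Appendix E.

The loss arises after an update that shows no change. A single-threshold policy then transmits in every slot, although the source is unlikely to have moved.

## V. Conclusion

We have shown that a threshold policy minimizes the average AoCI plus a positive update cost over a memoryless erasure channel, for every source with a positive transition matrix of the form (1). This settles the threshold structure of the model in [4] for all $p_c\in(0,1)$. We have also related the thresholds explicitly to the optimal average cost and shown that their dependence on the AoI is essential. The proofs use the fact that the belief is one-dimensional, so they do not cover general transition matrices or channels with memory.

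## Appendix

Throughout, $\mathbb N=\{1,2,\dots\}$ and $0^0=1$. The variables $K$ and $K'$ are independent, and each takes the value $k\ge0$ with probability $p_sp_f^k$.

### A. Preliminaries and Proof of Lemma 1

*Basic properties.* The cost in (4) is at least $\sum_k\min\{s+k,0\}$, and the zero-wait rule has finite cost. For a fixed rule of finite cost, the cost is affine in $x$, and affine in $s$ with slope $\mathbb E\tau\ge1$. Hence $U$ is finite and concave in each variable, and it increases in $s$ with slope at least one.

Since $T[0,1]\subset(0,1)$, equation (6) shows that $U$ is continuous in $x$ on all of $[0,1]$. Thus $g(s,\cdot)$ is continuous and concave, with
$$g(s,0)=0,\qquad g(s,1)=U(s,1),\qquad g(s,x)\ge xU(s,1).\tag{13}$$
So $R(s)$ is a closed interval, possibly empty, that excludes 0.

The *greedy rule* transmits in slot $k$ exactly when the current belief lies in $R(s+k)$. Iterate (6) along this rule. Since $U(s+n,\cdot)\ge0$ for large $n$, the rule attains $U$.

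Let $M(s,x)$ be the mean of $\tau$ under the greedy rule, and put
$$m(s)=M(s,0),\qquad e(s,x)=M(s,x)-(1-x)m(s).$$
By optimality, $M(s,x)$ is a supergradient of $U(\cdot,x)$ at $s$. Therefore $M(s,x)$ is nonincreasing in $s$, and
$$g(s',x)-g(s,x)=\int_s^{s'}e(u,x)\,du.\tag{14}$$

Let $\bar s=\kappa/\min\{p,1-q\}$. For $s\ge\bar s$, we have $U(s,1)\ge s$, so (13) gives $T[0,1]\subseteq R(s)$. The greedy rule is then the zero-wait rule, and $U$ and $M$ are affine in $x$. Hence
$$g(s,x)=xU(s,1),\qquad e(s,x)=xM(s,1)\qquad(s\ge\bar s).\tag{15}$$

*Schedules.* A *schedule* is an infinite set $S\subseteq\mathbb N$ with bounded gaps. It stands for the rule that transmits in the slots of $S$ until the first delivery, in slot $D$, and is greedy afterwards. Its cost and mean duration are
$$\begin{aligned}U^S(s,x)&=\kappa+\mathbb E\Big[\sum_{k=1}^D(s+k)+(1-T^Dx)W(s+D)\Big],\\ M^S(s,x)&=\mathbb E\big[D+(1-T^Dx)m(s+D)\big].\end{aligned}\tag{16}$$
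The greedy rule corresponds to $S(s,x)=\{k:T^kx\in R(s+k)\}$, which contains all large $k$.

For a schedule $S$, let $w_k=p_s\Pr(D\ge k)$, so that $\sum_{k\in S}w_k=1$. With $\chi_k=\mathbf 1_{S(s,x)}(k)-\mathbf 1_S(k)$, we have the usual policy-difference identities
$$U^S(s,x)-U(s,x)=\sum_kw_k\chi_k\big(g(s+k,T^kx)-\kappa\big),\tag{17}$$
$$M^S(s,x)-M(s,x)=\sum_kw_k\chi_k\,e(s+k,T^kx),\tag{18}$$
$$M^S(s,x)-M^{\mathbb N}(s,x)=\sum_{k\notin S}w_k\big[M^{\mathbb N}(s+k,T^kx)-(1-T^kx)m(s+k)\big].\tag{19}$$
To check (17), let $a=\mathbf 1_S(1)$ and $S^-=\{k-1:k\in S,\ k>1\}$. Then
$$U^S(s,x)=s+1+U(s+1,Tx)-ap_s\big(g(s+1,Tx)-\kappa\big)+(1-ap_s)(U^{S^-}-U)(s+1,Tx).$$
Subtract (6) and iterate. The remainder vanishes because $w_k$ decays geometrically and the costs grow linearly in the offset. Identities (18) and (19) follow in the same way from
$$M^S(s,x)=1+ap_s(1-Tx)m(s+1)+(1-ap_s)M^{S^-}(s+1,Tx).$$

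*Proof of Lemma 1.* Each $W_i$ is continuous and increases with slope at least one, so (7) has a unique root. Define
$$V(i,\Delta,\delta)=U_i(\Delta-1-\theta,x_{\delta-1})-\mu_iW_i(-\theta).$$
Then $V(j,1,1)=(1-\mu_j)W_j(-\theta)$, and (7) gives
$$\sum_{j\ne i}\frac{\mu_j}{1-\mu_i}V(j,1,1)=-\mu_iW_i(-\theta).$$
Together with (6), this yields
$$\theta+V(i,\Delta,\delta)=\min_a\big\{\Delta+ca+\mathbb E[V(\text{next state})\mid a]\big\},$$
and $\pi^*$ attains the minimum. Write $V_n$ for the value of $V$ in slot $n$. Every policy satisfies
$$\sum_{t<n}\mathbb E[\Delta_t+ca_t]\ge n\theta+V_0-\mathbb EV_n,$$
with equality for $\pi^*$.

The function $V$ is bounded below, so the average cost of $\pi^*$ is at most $\theta$. Also, $V$ is at most a constant times $\Delta$. Under any policy of finite average cost, $\mathbb E\Delta_n$ is bounded along a subsequence, and so is $\mathbb EV_n$. The average cost of that policy is thus at least $\theta$. ∎

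### B. Proof of Lemma 2

Suppose (8) holds at some $x\in R(s)$. Then $x>0$ and $U(s,1)\ge\kappa$, so $1\in R(s)$ and $[x,1]\subseteq R(s)$. It therefore suffices to prove (8).

By (15), inequality (8) holds for $s\ge\bar s$. We assume the lemma at $s+1,s+2,\dots$ and prove it at $s$. Let $S_0=S(s,0)$, $S_1=S(s,1)$ and $S=S_0\cup S_1$. Since $U(s,x)\le(1-x)U^S(s,0)+xU^S(s,1)$, identity (17) gives
$$\begin{aligned}g(s,x)\le xU(s,1)&+(1-x)\sum_{k\in S\setminus S_0}w_k\big(\kappa-g(s+k,T^k0)\big)\\&+x\sum_{k\in S\setminus S_1}w_k\big(\kappa-g(s+k,T^k1)\big).\end{aligned}\tag{20}$$

Take $k$ in either sum. Let $z^-\le\beta\le z^+$ be the beliefs $T^k0$ and $T^k1$ in increasing order. Exactly one of them lies in $R(s+k)$, and by the induction hypothesis it is $z^+$. Concavity and $g(s+k,0)=0$ give
$$\kappa-g(s+k,z^-)\le\kappa\,\frac{z^+-z^-}{z^+}\le\kappa.\tag{21}$$

The second sum has terms only if $\rho<0$ and $k$ is odd. In that case put $\eta=-\rho=p+q-1<\min\{p,q\}$. Then
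$$\frac{z^+-z^-}{z^+}=\frac{\eta^k}{\beta(1+\eta^k)}\le\frac{\eta}{\beta(1+\eta)}=\frac\eta p.$$
If $x\le1/2$, then $x\eta/p\le x\le1-x$. If $x\le\beta$, then $x\eta/p\le\beta q/p=\alpha\le1-x$. So each index $k$ contributes at most $(1-x)\kappa w_k$ to (20). The two sums run over disjoint subsets of $S$, and (8) follows. ∎

For later use, (20) and (21) also give
$$g(s,x)\le xU(s,1)+\kappa\qquad\text{for all }x\in[0,1].\tag{22}$$

### C. Proof of Theorem 3

Let $\mathcal X=[0,\max\{\beta,p\}]$. This interval is invariant under $T$ and contains every $x_\delta$. We prove two statements for all real $s$:

- **(a)** If $x\in\mathcal X\cap R(s)$, then $x\in R(s')$ for all $s'\ge s$.
- **(b)** If $x\in\mathcal X$, and either $x\ge\beta$ or $x\in R(s+1)$, then $e(s,x)>0$.

These imply the theorem. By (a), the set $\{s:x_\delta\in R(s)\}$ is closed upwards. It is closed by continuity, nonempty by (15), and bounded below by (22). Lemma 1 now gives (9).

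By Lemma 2, $\Omega_i(\delta)\le\Omega_i(\delta')$ whenever $x_{\delta'}\le\min\{x_\delta,\beta\}$. This gives properties 1 and 2. Property 3 holds because the cycle problem depends on $i$ only through $\mu_i$.

By (15), statements (a) and (b) hold for $s\ge\bar s$. Assume that both hold for all $s\ge s_0$. We extend them to all $s\ge s_0-1$. Step 1 derives (a) from (b). Steps 2–5 prove (b) from the induction hypothesis alone.

#### Step 1: Statement (b) implies statement (a)

Suppose (b) holds on $[s_0-1,\infty)$. Let $s\ge s_0-1$ and $x\in\mathcal X\cap R(s)$. If $x\ge\beta$, then $g(\cdot,x)$ increases on $[s,\infty)$ by (14), and (a) follows.

If $x<\beta$, Lemma 2 gives $[x,1]\subseteq R(s)$. In particular $\beta\in R(s)$, so $\beta\in R(s+1)$ by the previous case. Thus $R(s+1)=[\xi,1]$ with $0<\xi\le\beta$ and $g(s+1,\xi)=\kappa$.

By the induction hypothesis, $\xi\in R(u+1)$ for all $u\ge s$. Hence (b) and (14) give $g(s,\xi)<\kappa$. So $\xi\notin[x,1]$, which means $\xi<x$ and $x\in R(s+1)$. It follows that $x\in R(u+1)$ for all $u\ge s$. By (b), $g(\cdot,x)$ increases on $[s,\infty)$, which proves (a).

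For the remaining steps, fix $s\ge s_0-1$ and write $R_n=R(s+n)$ and $m_n=m(s+n)$. The sequence $m_n$ is nonincreasing. By the induction hypothesis, the sets $\mathcal X\cap R_n$ increase with $n\ge1$, and
$$e(s+n,z)>0\qquad\text{for }n\ge1,\ z\in\mathcal X\cap R_n.\tag{23}$$

#### Step 2: Proof of (b) for $\rho\ge0$

Here $\mathcal X=[0,\beta]$. Put $\nabla_j=r_j-r_{j+1}=p\rho^j$, which is nonnegative and nonincreasing. By (10),
$$B_d=\mathbb E\nabla_{d+K},\qquad\lambda_d=\sum_{j=0}^{d-1}(\nabla_j-B_d).$$
So $\lambda_0=0$, and $\lambda_d>0$ for $d\ge1$. Moreover, $r_d-\mathbb Er_{d+K}=\sum_{k\ge0}p_f^{k+1}\nabla_{d+k}=B_d\,\mathbb EK$. Therefore
$$1-\mathbb Er_{d+K}=\lambda_d+B_d\,(d+\mathbb EK).\tag{24}$$

For $n\ge0$, let $d_n=\min\{d\ge1:x_d\in R_{n+d}\}$. Since $x_d$ is nondecreasing, Lemma 2 and the nesting of the sets $\mathcal X\cap R_n$ give
$$S(s+n,0)=\{d_n,d_n+1,\dots\},\qquad d_{n+1}\le d_n\le d_{n+1}+1.$$
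For $n,d,j\ge0$, define
$$A_n(d)=\mathbb E[d+K+r_{d+K}\,m_{n+d+K}],$$
$$\gamma_n(j)=1+r_{j+1}m_{n+1}-r_jm_n,\qquad I_n(d)=\mathbb E\gamma_{n+K}(d+K).$$
Then
$$m_n=A_n(d_n),\qquad A_n(d+1)-A_n(d)=I_{n+d}(d).\tag{25}$$
Since $\gamma_n(j+1)-\gamma_n(j)=\nabla_jm_n-\nabla_{j+1}m_{n+1}\ge0$, the quantity $I_n(d)$ is nondecreasing in $d$. We claim that
$$I_n(d)\ge0\qquad\text{for all }n\ge0,\ d\ge d_n-1.\tag{26}$$

We use backward induction on $n$. For large $n$ we have $d_n=1$. Then $A_n(0)=p_sm_n+p_fA_n(1)=A_n(1)$, so $I_n(0)=0$ and (26) holds.

Now assume (26) at all indices greater than $n$, and let $h=d_n-1$. For $u\ge n$, put
$$\Psi(u,j,d)=1+r_{j+1}A_{u+1}(d)-r_jA_u(d+1).$$
First,
$$m_{u+1}\ge A_{u+1}(d_u-1).\tag{27}$$
Indeed, equality holds if $d_{u+1}=d_u-1$. Otherwise $d_{u+1}=d_u$, and the difference is $I_{u+d_u}(d_u-1)\ge0$. Hence $\gamma_u(j)\ge\Psi(u,j,d_u-1)$.

Second, for $d\ge d_u-1$, (25) gives
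$$\Psi(u,j,d+1)-\Psi(u,j,d)=r_{j+1}I_{u+d+1}(d)-r_jI_{u+d+1}(d+1)\le0,$$
because $r_{j+1}\le r_j$ and $0\le I_{u+d+1}(d)\le I_{u+d+1}(d+1)$. Since $d_u-1\le h$, we obtain $\gamma_u(j)\ge\Psi(u,j,h)$.

Put $J=h+K$ and $J'=h+K'$. Taking $u=n+K$ and $j=J$, and averaging, gives
$$I_n(h)\ge1-\mathbb Er_J-B_h\,\mathbb EJ'+\mathbb E\big[(r_{J+1}r_{J'}-r_Jr_{J'+1})\,m_{n+h+1+K+K'}\big].$$
The expression in the last expectation changes sign when $K$ and $K'$ are exchanged, so that expectation is zero. By (24), $I_n(h)\ge\lambda_h\ge0$. This proves (26), and with it (27) for all $u\ge0$.

Now let $x\in\mathcal X\cap R_1$. Since $T^kx\ge x$, we have $S(s,x)=\mathbb N$. Summing (16) by parts gives $e(s,x)=\hat e(x)$, where
$$\hat e(z)=\sum_{k\ge0}p_f^k\big[1+(1-T^{k+1}z)m_{k+1}-(1-T^kz)m_k\big].$$
The function $\hat e$ is affine, with slope $\sum_k(p_f\rho)^k(m_k-\rho m_{k+1})>0$. Also, $\hat e(x_{d_0-1})=I_0(d_0-1)/p_s\ge0$.

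We must have $x>x_{d_0-1}$. Otherwise $d_0\ge2$, because $x>0$, and $x_{d_0-1}\in\mathcal X\cap R_1\subseteq R_{d_0-1}$. This contradicts the definition of $d_0$. Hence $e(s,x)>0$.

It remains to treat $x=\beta$. By (27) and the monotonicity of $r_j$,
$$m_u=A_u(d_u)\le1+A_{u+1}(d_u-1)\le1+m_{u+1}.$$
Therefore $M(s,\beta)=\mathbb E[D+\alpha m_D]\ge\mathbb E[D+\alpha(m_0-D)]>\alpha m_0$. This is $e(s,\beta)>0$, and (b) is proved for $\rho\ge0$.

#### Step 3: Proof of (b) for $\rho<0$ and $x<\beta$

From now on, $\eta=-\rho>0$, $p=\beta(1+\eta)$ and $\mathcal X=[0,p]$.

Let $x<\beta$ and $x\in R_1$. Then $[x,1]\subseteq R_n$ for all $n\ge1$. Since $T^kx\ge x$, we have $S(s,x)=\mathbb N$.

The beliefs $x_k$ exceed $\beta$ for odd $k$, and increase to $\beta$ along even $k$. Hence
$$S(s+n,0)=\mathbb N\setminus\{2,4,\dots,2L_n\}\qquad(n\ge0),$$
where $L_n$ is nonincreasing and eventually zero. Moreover, $x_{2k}<x$ for $1\le k\le L_0$.

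Let $H_n=M^{\mathbb N}(s+n,1)$, which is positive and nonincreasing by (16). Let $\varepsilon_n=m_n-M^{\mathbb N}(s+n,0)$. Since $M^{\mathbb N}$ is affine in the belief, (19) gives
$$\varepsilon_n=G_n-\sum_{k=1}^{L_n}p_sp_f^k(1-x_{2k})\,\varepsilon_{n+2k},\qquad G_n=\sum_{k=1}^{L_n}p_sp_f^k\,x_{2k}H_{n+2k}.$$

The sequence $G_n$ is nonincreasing. We show by backward induction that $0\le\varepsilon_n\le G_n$. This is trivial when $L_n=0$. If it holds at all later indices, the last display gives $G_n-p_fG_n\le\varepsilon_n\le G_n$.

In particular, $\varepsilon_0\le G_0\le p_fxH_0$. Therefore
$$e(s,x)=xH_0-(1-x)\varepsilon_0\ge p_sxH_0>0.$$

#### Step 4: Proof of (b) for $\rho<0$ and $\beta\le x\le p$, first case

Since $Tz\le p$ for every belief $z$, the cycle ends in each slot with conditional probability at most $pp_s$. Thus
$$M(u,z)\ge\frac1{pp_s}\qquad\text{for all }u,z.\tag{28}$$

Let $S=S(s,x)$. In this step, assume that $k+1\in S(s,0)$ for every even $k\in S$.

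Let $\ell$ be the smallest odd element of $S$. We have $T^\ell x\le\beta$, and $T^kx\ge T^\ell x$ for $k\ge\ell$. By Lemma 2 and nesting, $S$ contains every $k\ge\ell$, and $S(s,0)$ contains every odd $k\ge\ell$. So
$$S'=\{k+1:k\in S,\ k<\ell\}\cup\{k\ge\ell:k\text{ odd}\}\subseteq S(s,0).$$
By (18) and (23), $m_0\le M^{S'}(s,0)$.

Couple $S$ and $S'$ so that, for each $j$, their $j$th transmissions have the same outcome. Let $D$ and $D'$ be their first delivery slots.

- On $\{D<\ell\}$, the slot $D$ is even and $D'=D+1$. Then $x_{D'}=T^Dp\ge T^Dx$, so $(1-x_{D'})m_{D'}\le(1-T^Dx)m_D$.
- On $\{D\ge\ell\}$, write $D=\ell+K$. Then $D'=\ell+2K$ if $\ell-1\notin S$, and $D'=\ell+2+2K$ if $\ell-1\in S$. In both cases, $(1-x_{D'})m_{D'}\le\alpha m_{\ell+K}$.

For the second event, note that
$$\mathbb E\big[(1-T^{\ell+K}x)m_{\ell+K}\big]=\alpha\,\mathbb Em_{\ell+K}+(x-\beta)\eta^\ell\,\mathbb E[\rho^Km_{\ell+K}]\ge\alpha\,\mathbb Em_{\ell+K}.$$
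The inequality holds because $\mathbb E[\rho^Km_{\ell+K}]$ is an alternating series with a positive first term and terms of decreasing size. Hence (16) gives $m_0\le M(s,x)+\mathbb E[D'-D]$.

If $\ell-1\notin S$, then $\mathbb E[D'-D]\le\max\{1,\mathbb EK\}\le1/p_s$. If $\ell-1\in S$, then $\Pr(D\ge\ell)\le p_f$, so $\mathbb E[D'-D]\le1+p_f(1+\mathbb EK)=1/p_s$. Using $1-x\le\alpha$ and (28), we conclude that
$$e(s,x)\ge\beta M(s,x)-\frac\alpha{p_s}\ge\frac1{p_s}\Big(\frac\beta p-\alpha\Big)=\frac{1-q}{(1+\eta)p_s}>0.$$

#### Step 5: Proof of (b) for $\rho<0$ and $\beta\le x\le p$, second case

Now assume that some even $k\in S(s,x)$ has $k+1\notin S(s,0)$. With $z=T^kx$, this gives
$$z\le x_{k+1}\le x_3\le p,\qquad z\in R_{k+1},\qquad x_{k+1}\notin R_{k+1}.\tag{29}$$
We derive four consequences and then combine them.

*(i) We have $\beta>3/8$.* Lemma 2 and (29) give $z>1/2$, so $x_3=\beta(1+\eta^3)>1/2$. Also, $\eta<p=\beta(1+\eta)$ gives $\eta<\beta/\alpha$. If $\beta\le3/8$, then $\eta<3/5$ and $x_3<57/125$, a contradiction.

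*(ii) For every $u\le s+3$, we have $p\notin R(u)$ and $R(u)\cap[0,\beta]=\emptyset$.* We first show that $m(u)\le1+M(u,p)$ for every real $u$. If $p\notin R(u+1)$, then $m(u)=1+M(u+1,p)$, and the bound follows. Otherwise,
$$m(u)=1+p_fM(u+1,p)+p_s(1-p)m(u+1).$$
Monotonicity in $u$ and (28) then give
$$(p_f+pp_s)\,m(u)\le1+p_fM(u,p)\le(p_f+pp_s)M(u,p).$$

It follows that $e(u,p)\ge pM(u,p)-(1-p)>0$, so $g(\cdot,p)$ increases on the whole real line. Since $R_{k+1}$ is an interval, (29) gives $p\notin R_{k+1}$. As $k+1\ge3$, we obtain $p\notin R(u)$ for all $u\le s+3$. Lemma 2 gives the second assertion.

*(iii) We have $m_0\le-s+\beta/p$.* Note that $x_2=(1-\eta)p\le\beta$. By (ii) and (6),
$$W(s-1)=s+U(s,p),\qquad W(s-2)=2s-1+U(s,x_2).$$
Concavity in the belief gives $U(s,x_2)\ge\eta W(s)+(1-\eta)U(s,p)$. Substituting, and then using the concavity of $W$, we obtain
$$1-(1+\eta)s\ge\eta\big[W(s)-W(s-2)\big]+(1-\eta)\big[W(s-1)-W(s-2)\big]\ge(1+\eta)m_0.$$
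This proves (iii), because $1/(1+\eta)=\beta/p$.

*(iv) For every $j\in S(s+2,x)$,*
$$(1-\eta^2)\rho^jW(s+2+j)\le2m_0.\tag{30}$$
Define
$$b(u)=W(u)-\eta^2W(u+2)=(1-\eta^2)W(u)-\eta^2\big[W(u+2)-W(u)\big].$$
Since $W$ is increasing and concave, $b$ is increasing.

Suppose $b(s)\ge0$. Then, for every $u\ge s$, we have $W(u)>0$ and $W(u)\ge\rho^nW(u+n)$ for all $n\ge1$. By (16), $g(u,\cdot)$ is a minimum of affine functions with slopes $W(u)-\mathbb E[\rho^DW(u+D)]\ge0$. So $g(u,\cdot)$ is nondecreasing, which contradicts (29). Hence $b(s)<0$, and
$$(1-\eta^2)W(s+2)<W(s+2)-W(s)\le2m_0.$$

For even $j=2l$, use $W(s+2+j)\le W(s+2)+2lm_0$. The left side of (30) is then at most
$$2m_0\,\eta^{2l}\big(1+l(1-\eta^2)\big)\le2m_0\big(\eta^2(2-\eta^2)\big)^l\le2m_0.$$

For odd $j$, put $u=s+2+j$. The belief $T^jx\le\beta$ lies in $R(u)$, so Lemma 2 gives $U(u+1,1)\ge U(u,1)\ge\kappa$. Let $\phi(v)=v-p_s(v-\kappa)^+$, which is nondecreasing and 1-Lipschitz. Subtracting the instances of (6) at beliefs 0 and 1 gives
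$$W(u)+\eta W(u+1)=U(u,1)+\phi\big(g(u+1,p)\big)-\phi\big(g(u+1,1-q)\big).$$
Since $1-q\le\beta\le p$, inequalities (8) and (13) give
$$g(u+1,1-q)\le(1-q)U(u+1,1)+q\kappa\le g(u+1,p)+\kappa.$$
Thus $W(u)+\eta W(u+1)\ge0$. Since $W$ is increasing, $W(u+1)\ge0$, and so $W(u)\ge-m_0$. As $-1<\rho^j<0$, this proves (30) for odd $j$.

*Combining the estimates.* From $(s,x)$, stay idle for two slots and then use the schedule $S(s+2,x)$. We have $x-T^2x=(1-\eta^2)(x-\beta)$. So (16) and (30) give
$$\begin{aligned}U(s,x)&\le2s+3+U(s+2,x)+(x-T^2x)\,\mathbb E[\rho^DW(s+2+D)]\\&\le2s+3+U(s,x)+2M(s,x)+2(x-\beta)m_0.\end{aligned}$$
Thus $M(s,x)\ge-s-3/2-(x-\beta)m_0$. Put $y=m_0-1/p$. Using (iii), we obtain
$$e(s,x)\ge\beta y-\tfrac32.\tag{31}$$

For a second bound, consider the schedule $S(s,x)$. By (ii), it excludes slot 1, so $D\ge2$. By (ii) and (28), $m_2=1+M(s+3,p)\ge1+1/p$, and $m_n\ge1/p$ for all $n$. Also, $1-T^Dx\ge1-x$. Whether $D=2$ or $D\ge3$, it follows that
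$$D+(1-T^Dx)m_D\ge2+(1-x)(1+1/p).$$
Hence
$$e(s,x)\ge2-(1-x)(y-1).\tag{32}$$

If $y<1+2/\alpha$, then (32) gives $e(s,x)>0$, because $1-x\le\alpha$. Otherwise, (31) and (i) give
$$e(s,x)\ge\beta\Big(1+\frac2\alpha\Big)-\frac32>\frac38\cdot\frac{21}5-\frac32=\frac3{40}.$$
This proves (b) in every case and completes the induction. ∎

### D. Proof of Theorem 4

Fix $\delta\ge1$ and put $s=\Omega_i(\delta)-\theta$. Then $g(s,x_\delta)=\kappa$.

*The largest threshold.* Take $\delta=\delta_0$. By Theorem 3, this threshold is the largest, so every $x_j$ with $j\ge1$ lies in $R(u)$ for all $u\ge s$. The greedy rules from $(s,0)$ and $(s,x_{\delta_0})$ are therefore both zero-wait. The zero-wait cost is affine in the belief, so
$$\kappa=x_{\delta_0}\big((s+c)\,\mathbb E\tau+\mathbb E[\tau(\tau+1)/2]\big),\tag{33}$$
where the expectations refer to the zero-wait rule started from belief 1.

Index coordinates by 0 and 1. Under this rule, $\Pr(\tau>k)=(Q^k\mathbf 1)_1$, where
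$$Q=\begin{bmatrix}1-p&pp_f\\q&(1-q)p_f\end{bmatrix},\qquad(I-Q)^{-1}=\frac1{pp_s}\begin{bmatrix}p_s+qp_f&pp_f\\q&p\end{bmatrix}.$$
The entries of $(I-Q)^{-1}\mathbf 1$ are $t_0=(1-\rho p_f)/(pp_s)$ and $t_1=1/(\beta p_s)$. Hence
$$\mathbb E\tau=t_1,\qquad\mathbb E[\tau(\tau+1)/2]=\big((I-Q)^{-2}\mathbf 1\big)_1=t_1(\alpha t_0+\beta t_1).$$
Solving (33) gives $s=c\beta/x_{\delta_0}-c-\alpha t_0-1/p_s$, which is (11).

*All thresholds for $\rho\ge0$.* The positivity of $\lambda_\delta$ was shown in Step 2. Write $J=\delta+K$, $B=B_\delta$ and $\lambda=\lambda_\delta$, and set
$$\bar m=\frac{\mathbb EJ}{1-\mathbb Er_J},\qquad w=\frac\kappa\lambda,\qquad v=Bw.$$
By (24),
$$B\bar m<1,\qquad\frac{\bar m}{1-B\bar m}=\frac{\mathbb EJ}\lambda,\qquad v\,\mathbb EJ+\kappa=w(1-\mathbb Er_J).\tag{34}$$
To prove (12), it suffices to show that $|s-v|(1-B\bar m)\le\bar m$.

By Theorem 3, $S(s,x_\delta)=\mathbb N$. Summing (16) by parts turns $g(s,x_\delta)=\kappa$ into
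$$s+\frac1{p_s}+\mathbb E\big[r_{J+1}\big(W(s+K+1)-W(s+K)\big)\big]=\mathbb E[\nabla_JW(s+K)].\tag{35}$$
Also, $\{\delta,\delta+1,\dots\}\subseteq S(s,0)$. By (18) and statements (a) and (b),
$$m(s)\le\mathbb E[J+r_Jm(s+J)]\le\mathbb EJ+m(s)\,\mathbb Er_J.$$
So $m(s)\le\bar m$, and all slopes of $W$ on $[s,\infty)$ lie in $[0,\bar m]$.

For the upper bound, consider the rule that transmits whenever the AoI is at least $\delta$. Its mean duration is $\bar m$, and its mean remaining duration never exceeds $\bar m$. Hence $\mathbb E[\tau(\tau+1)/2]=\sum_{k\ge0}\mathbb E(\tau-k)^+\le\bar m^2$. Its mean update cost is $\kappa/(1-\mathbb Er_J)=w-v\bar m$. Therefore
$$W(s)\le w+(s-v)\bar m+\bar m^2.$$
Since $\nabla_{\delta+K}$ is nonincreasing in $K$, we have $\mathbb E[K\nabla_J]\le B\,\mathbb EK$. So (35) gives
$$s+\frac1{p_s}\le BW(s)+B\bar m\,\mathbb EK\le v+(s-v)B\bar m+\bar m+\mathbb EK.$$
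As $\mathbb EK<1/p_s$, this yields $(s-v)(1-B\bar m)\le\bar m$.

For the lower bound, assume $s<v$. We claim that
$$v(d+\mathbb EK)+\kappa\ge w(1-\mathbb Er_{d+K})\qquad\text{for all }d\ge1.\tag{36}$$
Equality holds at $d=\delta$ by (34). When $d$ increases by one, the left side minus the right side changes by $w(B_\delta-B_d)$. This change is nonpositive for $d<\delta$ and nonnegative for $d\ge\delta$, which proves (36).

Under the greedy rule from $(s,0)$, each interval between deliveries has length $d+K$, where $d$ is known at its start. The interval has mean update cost $\kappa$, and it ends the cycle with conditional probability $1-\mathbb Er_{d+K}$. Exactly one interval ends the cycle. Summing (36) over the intervals and taking expectations gives $\mathbb E\sum_{k\le\tau}(v+ca_k)\ge w$. Hence
$$W(s)\ge w-(v-s)m(s)\ge w-(v-s)\bar m.$$
Now (35) gives
$$s+\frac1{p_s}+\bar m\,\mathbb Er_J\ge BW(s)\ge v-(v-s)B\bar m.$$
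Finally, $1/p_s+\bar m\,\mathbb Er_J\le\mathbb EJ+\bar m\,\mathbb Er_J=\bar m$. So $(v-s)(1-B\bar m)\le\bar m$. ∎

### E. Proof of Proposition 5

First consider the policy that updates whenever $\delta\ge n$. Each update detects a change with probability
$$x_n=\tfrac12\big(1-(1-2/n)^n\big)>\tfrac25.$$
The cycle length is $n$ times a geometric variable with parameter $x_n$. By the renewal reward theorem, the average AoCI is $n(2-x_n)/(2x_n)+1/2\le2n+1/2$. The average update cost is $c/n=n$. Hence $\theta\le4n$.

Now consider a single-threshold policy with mean cycle length $L$. The first update of a cycle shows no change with probability at least $1/2$. In that event, the policy makes $n$ further updates on average. Its mean cost per cycle is therefore at least $L^2/2+n^3/2$. Its average cost is at least
$$\frac L2+\frac{n^3}{2L}\ge n^{3/2}\ge\frac{\sqrt n\,\theta}4.\qquad∎$$

## References

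[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] J. Zhong, R. D. Yates, and E. Soljanin, "Two freshness metrics for local cache refresh," in *Proc. IEEE ISIT*, 2018, pp. 1924–1928.

[3] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," arXiv:1907.06604, 2019.

[4] W. Lin, X. Wang, C. Xu, X. Sun, and X. Chen, "Average age of changed information in the Internet of Things," in *Proc. IEEE WCNC*, 2020; arXiv:2003.00384.

[5] X. Wang, W. Lin, C. Xu, X. Sun, and X. Chen, "Age of changed information: Content-aware status updating in the Internet of Things," arXiv:2110.00817, 2021.

[6] R. E. Barlow, L. C. Hunter, and F. Proschan, "Optimum checking procedures," *J. Soc. Indust. Appl. Math.*, vol. 11, pp. 1078–1095, 1963.

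[7] S. M. Ross, "Quality control under Markovian deterioration," *Management Science*, vol. 17, pp. 587–596, 1971.

[8] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248, 2026.

[9] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. II, 3rd ed. Athena Scientific, 2007.

[10] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, pp. 492–498, 1967.
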